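\documentclass[12pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools, booktabs}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\newcommand{\Imax}{I_{\max}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ti}{\tilde{\imath}}
\DeclareMathOperator{\viol}{viol}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}

\title{\textbf{Sharp Worst-Case Penalization Rates for the Optimal Control of an SEIR Epidemic with a Capacity Constraint}}
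\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies the infinite-horizon control of an SEIR epidemic by suppression and delayed vaccination, with costs linear in the controls and a hard cap $\Imax$ on prevalence. Moosavi Ramezanzadeh proved that, whenever the problem is feasible, its Moreau--Yosida penalization $\Gamma$-converges as the weight $\kappa$ tends to infinity. We obtain convergence rates under the same hypothesis. Feasibility is equivalent to $\Imax\ge I_*$, where $I_*$ is the peak under maximal effort. If $\Imax>I_*$, the error in the optimal value and the largest overshoot of a penalized optimum are both $O(\kappa^{-2/3})$. If $\Imax=I_*$, no strictly feasible control exists, and these errors are $O(\kappa^{-2/13})$ and $O(\kappa^{-6/13})$. They improve to $O(\kappa^{-1/4})$ and $O(\kappa^{-1/2})$ if vaccination is free, absent, or starts after the peak. A single estimate covers all feasible caps, uniformly over bounded discount rates $\delta\ge0$. Truncation at a large horizon $T$ adds $O((\delta+1/T)\ee^{-\delta T})$ to the value error, independently of $\kappa$. None of the exponents of $\kappa$ can be improved in general. We prove matching lower bounds for caps at or near $I_*$, in a class of problems where the maximal-effort peak exceeds the initial prevalence, occurs past the herd-immunity threshold, and infection has a small direct cost relative to intervention.
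\end{abstract}

\section{Introduction}

During an outbreak, a public health authority must keep the number of infectious people within what its hospitals can absorb, and it wishes to do so cheaply. In computations this requirement is usually replaced by a charge on excess prevalence, and the planning period is cut off at a finite date. The resulting policy may exceed capacity, and its cost understates the true one. A planner needs to know the size of both errors, especially when capacity is barely sufficient.

Moosavi Ramezanzadeh \cite{MR} studies this approximation for a Susceptible-Exposed-Infected-Recovered (SEIR) model with suppression, delayed vaccination and a discount rate $\delta>0$. Assuming only that the constraint $i(t)\le\Imax$ can be met, \cite[Theorem 3.3]{MR} shows that the problems with penalty $\kappa(i-\Imax)_+^2$ $\Gamma$-converge to the constrained problem as $\kappa\to\infty$. For fixed $\kappa$, \cite[Theorem 3.4]{MR} treats the limit of long horizons. The latter limit has also been analyzed by $\Gamma$-convergence for SIR models \cite{FG,DFG} and for general control-affine systems \cite{DF}. These convergence theorems provide no rate.

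The standard quantitative tools do not cover this problem. For elliptic control problems, Hinterm\"uller, Schiela and Wollner \cite{HSW} derive Moreau--Yosida rates from a bound on the approximate multipliers and the smoothness of the state. Such bounds rest on strict feasibility. For ordinary differential equations one usually constructs neighboring feasible trajectories under an inward pointing condition \cite{Soner,Basco}. The recent penalty analysis \cite{KJK} assumes such a condition, together with a discount rate larger than the Lipschitz constant of the dynamics. In the SEIR model neither control appears in $i'$, so inward pointing fails, and the higher-order substitute in \cite{CKR} concerns symmetric systems. Moreover, the discount rate may be small, and a feasible problem need not be strictly feasible. We make three contributions.

First, we bound the cost of turning an arbitrary policy into a feasible one. Let $I_*$ be the peak prevalence under maximal effort, and let $t_*$ be the last time at which it is attained. The problem is feasible exactly when $g:=\Imax-I_*\ge0$. In that case, a policy whose discounted overshoot is $\varepsilon$ can be replaced by a feasible policy at an extra cost of at most $C\varepsilon(\varepsilon+g)^{-\alpha}$ (Theorem \ref{thm:repair}). Here $\alpha=1/2$ if vaccination is free, absent, or starts after $t_*$, and $\alpha=2/3$ otherwise.

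Second, we deduce the following orders of convergence for every feasible problem, including the undiscounted one (Theorem \ref{thm:main}).
\begin{center}
\begin{tabular}{lcc}
\toprule
Capacity & Error in the value & $\sup_{t\ge0}(i(t)-\Imax)_+$\\
\midrule
$g>0$ & $g^{-5\alpha/3}\kappa^{-2/3}$ & $g^{-2\alpha/3}\kappa^{-2/3}$\\
$g=0$, $\alpha=1/2$ & $\kappa^{-1/4}$ & $\kappa^{-1/2}$\\
$g=0$, $\alpha=2/3$ & $\kappa^{-2/13}$ & $\kappa^{-6/13}$\\
\bottomrule
\end{tabular}
\end{center}
The last column applies to every minimizer of the infinite-horizon penalized problem. The additional value error caused by a long finite horizon is bounded independently of $\kappa$ (Theorem \ref{thm:horizon}).

Third, we show that every entry of the table is attained (Theorem \ref{thm:sharp}). The lower bounds hold for small $g\ge0$ and a small direct cost of infection, under the conditions on the maximal-effort peak in Assumption \ref{ass:sharp}. In the first row they hold once $\kappa$ is large in terms of $g$. In the same class of problems the marginal value of capacity blows up like $g^{-\alpha}$, and for $g>0$ the penalty $(i-\Imax)_+^k$ is exact if and only if $k\le1/2$.

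Several ingredients have precedents. Using cumulative prevalence as a clock goes back to Kermack and McKendrick \cite{KM} and underlies Sellke's construction \cite{Sellke}. Chikina and Pegden \cite{CP} explain how monotonicity in the transmission rate can fail in calendar time and hold after reparametrization. For SIR models it is known that maximal effort decides feasibility \cite{AFG,DFG}, and feasible sets of SEIR models are described through barriers in \cite{ELS}. Lemma \ref{lem:bump} is a one-dimensional form of the interpolation step of \cite{HSW}, which already suggests the exponent $2/3$ and the role of isolated contact points. The iteration in Theorem \ref{thm:repair} follows the Lyusternik--Graves scheme \cite{Graves}. The new ingredient is the repair of a policy, with a cost estimate that holds over an infinite horizon and without strict feasibility.

\textbf{Plan of Paper:} Section \ref{sec:system} proves uniform estimates and a comparison principle. Section \ref{sec:opt} constructs the repair and derives the rates. Section \ref{sec:sharp} gives the lower bounds and their consequences. Section \ref{sec:conclusion} lists what remains open.

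\textbf{Notation:} We write $z_+=\max\{z,0\}$. Differential relations hold almost everywhere. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the data of Assumption \ref{ass:data}, and never on $\delta$, $\Imax$, $\kappa$, $T$ or the control. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Analysis of the Controlled System}\label{sec:system}

We use the model of \cite{MR}. The state $x=(s,e,i)$ is driven by a vaccination rate $u$ and a suppression effort $h$:
\begin{equation}\label{eq:seir}
s'=-(bi+u)s,\qquad e'=bsi-\sigma e,\qquad i'=\sigma e-\gamma i,\qquad b:=\beta-h.
\end{equation}

\begin{assumption}[Data]\label{ass:data}
Throughout the paper the following are fixed: rates $\beta,\sigma,\gamma>0$; bounds $u_{\max}\ge0$ and $0\le h_{\max}<\beta$; a delay $t_d\ge0$; an initial state with $s_0,i_0>0$, $e_0\ge0$ and $s_0+e_0+i_0\le1$; cost coefficients $c_H,c_{NH},c_V\ge0$; and an arbitrary upper bound $\delta_0>0$ for the discount rate.
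\end{assumption}

Put $\beta_0=\beta-h_{\max}$ and $\bar u=u_{\max}\one_{[t_d,\infty)}$. The set $\Uad$ of admissible controls consists of the measurable pairs $v=(u,h)$ on $[0,\infty)$ with $0\le u\le\bar u$ and $0\le h\le h_{\max}$. Each has a unique global trajectory, along which $s,i>0$, $e\ge0$, $s+e+i\le1$ and $i(t)\to0$ \cite[Theorem 2.2 and Corollary 2.6]{MR}. With $y=e+i$ we have
\begin{equation}\label{eq:y}
y'=(bs-\gamma)i,\qquad i'=\sigma y-(\sigma+\gamma)i,\qquad i''+(\sigma+\gamma)i'=\sigma(bs-\gamma)i .
\end{equation}
The \emph{maximal effort} is $v^*=(\bar u,h_{\max})$, with trajectory $x^*=(s^*,e^*,i^*)$. We set
\[
I_*=\max_{t\ge0}i^*(t),\qquad t_*=\max\{t\ge0:\ i^*(t)=I_*\}.
\]
For a control $v$, we denote its unused effort by $p=h_{\max}-h$ and $q=\bar u-u$.

\begin{lemma}[Uniform Bounds]\label{lem:bounds}
There are constants $\zeta,\Lambda,M,\rho,T_1>0$ such that, with $L=2\Lambda/I_*$ and $T_2=T_1+L$, the following hold for every $v\in\Uad$.
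\begin{enumerate}
\item $\zeta y\le i\le y$, $\int_0^\infty y\,dt\le\Lambda$, $\int_0^\infty us\,dt\le1$ and $|i''|\le M$.
\item $\beta_0s(t)\le\gamma-\rho$ for $t\ge T_1$.
\item $s,i\ge c$ on $[0,T_2]$. If $t\ge T_2$ and $i(t)\ge I_*$, then $\int_{t-L}^tp\,d\xi\ge I_*/2$, and $s,i\ge c$ on $[t-L,t]$. In particular, $t_*<T_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ratio $z=i/y\in(0,1]$ satisfies
\[
z'=\sigma-(\sigma+\gamma)z-(bs-\gamma)z^2\ge\sigma-(\sigma+\gamma+\beta)z .
\]
Hence $z\ge\zeta:=\min\{i_0/y_0,\ \sigma/(\sigma+\gamma+\beta)\}$. Integrating $(s+y)'=-\gamma i-us$ gives the integral bounds, with $\Lambda=1/(\gamma\zeta)$. The bound on $i''$ follows from \eqref{eq:y}.

(b) Let $t_h$ be the first time at which $\beta_0s\le\gamma$. Before $t_h$ the function $y$ is nondecreasing, so $t_h\le\Lambda/y_0$ and $y(t_h)\ge y_0$. Since $i'\ge-\gamma i$, we have $i\ge\zeta y_0\ee^{-\gamma}$ on $[t_h,t_h+1]$. Therefore
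\[
\beta_0s(t_h+1)\le\gamma\exp(-\beta_0\zeta y_0\ee^{-\gamma})=:\gamma-\rho .
\]
As $s$ decreases, we may take $T_1=\Lambda/y_0+1$.

(c) The first claim follows from $s'\ge-(\beta+u_{\max})s$ and $i'\ge-\gamma i$. Let $t\ge T_2$ and $i(t)\ge I_*$. By (a), some $t'\in[t-L,t]$ has $y(t')\le\Lambda/L=I_*/2$. By (b), $y'=(\beta_0s-\gamma)i+psi\le ps$ on $[t-L,t]$. Thus
\[
I_*/2\le y(t)-y(t')\le s(t-L)\int_{t-L}^tp\,d\xi .
\]
This gives the bound on $\int p$. It also gives $s(t-L)\ge I_*/(2\beta L)$, and hence $s\ge c$ on $[t-L,t]$. Since $y'\le\beta y$, we have $i\ge\zeta y\ge\zeta I_*\ee^{-\beta L}$ on that interval. Finally, $p=0$ for $v^*$, so $t_*<T_2$.
\end{proof}

Suppression reaches $i$ after two integrations, and vaccination after three. To record this, define
\[
\K[f_1,f_2](t)=\int_0^t\bigl[(t-\xi)f_1(\xi)+(t-\xi)^2f_2(\xi)\bigr]\,d\xi,\qquad D=\K[p,q].
\]
The function $D$ is nondecreasing. We will also use the inequality
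\begin{equation}\label{eq:moment}
\int_a^t(t-\xi)^kf(\xi)\,d\xi\ge\frac{1}{(k+1)A^k}\Bigl(\int_a^tf\,d\xi\Bigr)^{k+1}\qquad(0\le f\le A,\ k=1,2),
\end{equation}
which follows by inserting $t-\xi\ge A^{-1}\int_\xi^tf$ on the left.

\begin{lemma}[Sensitivity on a Bounded Interval]\label{lem:sens}
Let $v,\tilde v\in\Uad$ have trajectories $x,\tilde x$. For $0\le t\le T_2$,
\begin{align}
|\tilde x(t)-x(t)|&\le C\int_0^t\bigl(|\tilde h-h|+|\tilde u-u|\bigr)\,d\xi,\label{eq:sens1}\\
|\ti(t)-i(t)|&\le C\,\K\bigl[|\tilde h-h|,|\tilde u-u|\bigr](t).\label{eq:sens2}
\end{align}
In particular, $|i-i^*|\le CD$ on $[0,T_2]$.
\end{lemma}

\begin{proof}
Let $P(t)=\int_0^t|\tilde h-h|$ and $U(t)=\int_0^t|\tilde u-u|$. Gronwall's inequality gives \eqref{eq:sens1}. The equation for $e$ does not contain $u$, so
\[
|\tilde e(t)-e(t)|\le CP(t)+C\int_0^t|\tilde x-x|\,d\xi\le CP(t)+C\int_0^tU\,d\xi .
\]
Now \eqref{eq:sens2} follows from $|\ti(t)-i(t)|\le\sigma\int_0^t|\tilde e-e|\,d\xi$.
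\end{proof}

Over long periods we compare two epidemics at equal cumulative prevalence. Given solutions $x,\tilde x$ of \eqref{eq:seir}, define $\phi(t)$ by $\int_0^{\phi(t)}\ti=\int_0^ti$, for as long as this is possible. Put $(S,Y,Q)=(\tilde s,\tilde y,\ti)\circ\phi$. Then $\phi'=i/Q$ and
\begin{equation}\label{eq:shadow}
S'=-(Bi+W)S,\qquad Y'=(BS-\gamma)i,\qquad Q'=\Bigl(\sigma\frac YQ-\sigma-\gamma\Bigr)i,
\end{equation}
where $B=\beta-\tilde h\circ\phi$ and $W=(\tilde u\circ\phi)\,i/Q$.

\begin{lemma}[Comparison at Equal Cumulative Prevalence]\label{lem:comp}
Let $v\in\Uad$. Let $B,W$ be bounded measurable functions on $[0,t_1]$ with $\beta_0\le B\le b$ and $W\ge u$. Let $(S,Y,Q)$ solve \eqref{eq:shadow} on $[0,t_1]$, with $Q>0$, $S(0)=s_0$, $Y(0)=y_0$ and $Q(0)\le i_0$.
\begin{enumerate}
\item $Q\le i$ on $[0,t_1]$, and the inequality is strict if $Q(0)<i_0$.
\item Suppose that $s,i\ge1/A$, $W\le A$ and $Y/Q\le A$ on a subinterval $[t_0,t_1]$ of length at most $T_2$. Then, for some $c_A>0$ depending only on $A$ and the data,
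\[
i(t_1)-Q(t_1)\ge c_A\int_{t_0}^{t_1}\bigl[(t_1-\xi)(b-B)+(t_1-\xi)^2(W-u)\bigr]\,d\xi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Delta_1=(s+y)-(S+Y)$, $\Delta_2=y-Y$ and $\Delta_3=i-Q$, so that $s-S=\Delta_1-\Delta_2$. Subtracting the equations gives
\begin{align*}
\Delta_1'&=(W-u)s+W(\Delta_2-\Delta_1),\\
\Delta_2'&=(b-B)si+Bi(\Delta_1-\Delta_2),\\
\Delta_3'&=\sigma\Delta_2-\sigma(Y/Q)\Delta_3 .
\end{align*}
The first two equations form a linear system with nonnegative off-diagonal coefficients, nonnegative sources and zero initial values. Hence $\Delta_1,\Delta_2\ge0$, and the third equation gives (a). Under the hypotheses of (b), on $[t_0,t_1]$ we have
\begin{align*}
\Delta_1'+A\Delta_1&\ge A^{-1}(W-u),\\
\Delta_2'+\beta\Delta_2&\ge A^{-2}(b-B)+\beta_0A^{-1}\Delta_1,\\
\Delta_3'+\sigma A\Delta_3&\ge\sigma\Delta_2 .
\end{align*}
Integrate these in order, using $\Delta_j(t_0)\ge0$. The exponential factors are bounded below because $t_1-t_0\le T_2$, and (b) follows.
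\end{proof}

\begin{proposition}[Critical Capacity]\label{prop:critical}
Let $v\in\Uad$ and $t'\ge0$. There is a unique $t\le t'$ with $\int_0^ti=\int_0^{t'}i^*$, and it satisfies $i^*(t')\le i(t)$. Consequently, some admissible control keeps $i\le\Imax$ at all times if and only if $\Imax\ge I_*$.
\end{proposition}

\begin{proof}
For $0<\eta<i_0$, let $x^\eta$ be the trajectory of $v^*$ starting from $(s_0,e_0+\eta,i_0-\eta)$. Take $\tilde x=x^\eta$ in \eqref{eq:shadow}, and let $[0,t_e)$ be the maximal domain of $\phi$. Here $B=\beta_0$ and $W=(\bar u\circ\phi)\,i/Q$.

Suppose that $Q=i$ for the first time at $t_1<t_e$. On $[0,t_1]$ we have $\phi'\ge1$, so $\phi(t)\ge t$. Since $\bar u$ is nondecreasing, $W\ge\bar u\ge u$ there. Lemma \ref{lem:comp}(a) then gives $Q(t_1)<i(t_1)$, a contradiction. Thus $Q<i$ and $\phi(t)\ge t$ on $[0,t_e)$.

The map $\phi$ is onto $[0,\infty)$. This follows from $\phi(t)\ge t$ if $t_e=\infty$, and from maximality otherwise. The first assertion therefore holds for $i^\eta$, with a time $t^\eta\le t'$. As $\eta\to0$, $i^\eta\to i^*$ locally uniformly. Since $t\mapsto\int_0^ti$ is continuous and strictly increasing, $t^\eta$ converges to the required $t$. Taking $t'=t_*$ shows that $\sup i\ge I_*$, and $v^*$ attains this bound.
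\end{proof}

\section{Dynamic Optimization}\label{sec:opt}

\subsection{Problem Formulations}

Let $\delta\in[0,\delta_0]$. From now on the constraint is feasible, that is,
\[
I_*\le\Imax<1,\qquad g=\Imax-I_*\ge0 .
\]
For $v\in\Uad$ write $w=(i-\Imax)_+$, and define
\begin{gather*}
J(v)=\int_0^\infty\ee^{-\delta t}\bigl(c_Hhi+c_{NH}i+c_Vus\bigr)\,dt,\\
\Psi(v)=\int_0^\infty\ee^{-\delta t}w^2\,dt,\qquad \viol(v)=\sup_{t\ge0}\ee^{-\delta t}w(t).
\end{gather*}
These quantities are finite by Lemma \ref{lem:bounds}(a), also when $\delta=0$. We call $v$ \emph{feasible} if $w\equiv0$. Let $J_\kappa=J+\kappa\Psi$, and let $J_{\kappa,T}$ be the same functional with both integrals restricted to $[0,T]$. The three problems of \cite{MR} have the values
\[
V=\min_{v\text{ feasible}}J(v),\qquad V_\kappa=\min_{v\in\Uad}J_\kappa(v),\qquad V_{\kappa,T}=\min_{v\in\Uad}J_{\kappa,T}(v),
\]
and $V_{\kappa,T}\le V_\kappa\le V$.

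The minima exist by the argument of \cite[Lemma 3.1 and Theorem 3.2]{MR}. The set $\Uad$ is weak-$*$ sequentially compact. Since the dynamics and costs are affine in $v$, weak-$*$ convergence of controls implies locally uniform convergence of trajectories and convergence of every finite-horizon cost. Hence the feasible set is closed, and $J$ and $J_\kappa$ are lower semicontinuous as suprema of finite-horizon costs.

The rates are expressed through
\[
\alpha=\begin{cases}1/2&\text{if }c_Vu_{\max}=0\text{ or }t_d>t_*,\\ 2/3&\text{otherwise,}\end{cases}
\qquad\qquad \omega_g(\varepsilon)=\frac{\varepsilon}{(\varepsilon+g)^{\alpha}},
\]
with $\omega_g(0)=0$. The function $\omega_g$ is increasing, and
\begin{equation}\label{eq:scaling}
\lambda\,\omega_g(\varepsilon)\le\omega_g(\lambda\varepsilon)\le\lambda^{1-\alpha}\omega_g(\varepsilon)\qquad(0\le\lambda\le1).
\end{equation}

\subsection{The Cost of Restoring Feasibility}

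We strengthen a policy by using fractions $\theta_h,\theta_u$ of its unused effort, and we reschedule it according to cumulative prevalence. Rescheduling only postpones expenditure. For this reason no Gronwall factor appears in the cost, however long the epidemic lasts.

\begin{lemma}[One Repair Step]\label{lem:step}
Let $v\in\Uad$, and let $\theta_h,\theta_u:[0,\infty)\to[0,1]$ be measurable. There exist $\tilde v\in\Uad$, $t_e\in(0,\infty]$ and a function $Q$ on $[0,t_e)$, with $0<Q\le i$, such that:
\begin{enumerate}
\item $\displaystyle J(\tilde v)\le J(v)+C\int_0^\infty\ee^{-\delta t}\theta_h\,p\,i\,dt+c_V\int_0^\infty\ee^{-\delta t}\theta_u\,q\,dt$;
\item $\displaystyle\viol(\tilde v)\le\sup_{t<t_e}\ee^{-\delta t}(Q-\Imax)_+$ and $\displaystyle\Psi(\tilde v)\le\int_0^{t_e}\ee^{-\delta t}(Q-\Imax)_+\,w\,dt$;
\item $i(t)-Q(t)\ge c\,\K[\theta_hp,\theta_uq](t)$ if $t<t_e$ and $t\le T_2$;
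\item $i(t)-Q(t)\ge c\inf_{[t-L,t]}\theta_h$ if $T_2<t<t_e$ and $w(t)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Construction.}
Put $B=b-\theta_hp\in[\beta_0,b]$ and $W=u+\theta_uq\in[u,\bar u]$. Solve \eqref{eq:shadow} from $(s_0,y_0,i_0)$. The functions $S$ and $Y$ exist globally. Let $[0,t_e)$ be the maximal interval on which $Q$ exists and is positive. By Lemma \ref{lem:comp}(a), $Q\le i$. Thus $\phi(t)=\int_0^ti/Q$ is of class $C^1$, with $\phi'\ge1$ and $\phi(t)\ge t$. On the range of $\phi$ define
\[
\tilde h(\phi(t))=\beta-B(t),\qquad \tilde u(\phi(t))=W(t)Q(t)/i(t).
\]
Then $0\le\tilde h\le h_{\max}$ and $0\le\tilde u(\phi(t))\le\bar u(t)\le\bar u(\phi(t))$, so the control bounds and the delay are respected. By the chain rule, $(S,Y,Q)\circ\phi^{-1}$ is the corresponding trajectory $(\tilde s,\tilde y,\ti)$.

If $\phi$ were bounded, then $t_e$ would be finite and $Q\ge i_0\ee^{-\gamma\phi}$ would stay away from zero. This contradicts maximality. Hence $\phi$ is onto $[0,\infty)$ and $\tilde v\in\Uad$. In particular, $S\le1$ and $Y/Q\le1/\zeta$.

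\textbf{Step 2: Cost and penalty.}
Changing variables gives
\[
J(\tilde v)=\int_0^{t_e}\ee^{-\delta\phi(t)}\bigl[c_H(h+\theta_hp)i+c_{NH}i+c_V(u+\theta_uq)S\bigr]\,dt .
\]
We bound this by replacing $\phi(t)$ with $t$. Since $\int_0^\infty p\,i\le\beta\Lambda$,
\[
S(t)\le s(t)\exp\Bigl(\int_0^t\theta_hp\,i\,d\xi\Bigr)\le s(t)+Cs(t)\int_0^t\theta_hp\,i\,d\xi .
\]
Using $\ee^{-\delta t}\le\ee^{-\delta\xi}$ for $\xi\le t$, and $\int_0^\infty us\le1$, we get
\[
\int_0^{t_e}\ee^{-\delta t}uS\,dt\le\int_0^\infty\ee^{-\delta t}us\,dt+C\int_0^\infty\ee^{-\delta\xi}\theta_hp\,i\,d\xi .
\]
This proves (a). The first part of (b) follows from $\phi(t)\ge t$. For the second part, change variables in $\Psi(\tilde v)$ and use $(Q-\Imax)_+/Q\le w/i$, which holds because $Q\le i$.

\textbf{Step 3: Decrease in prevalence.}
Apply Lemma \ref{lem:comp}(b) with $[t_0,t_1]=[0,t]$ for (c), and with $[t_0,t_1]=[t-L,t]$ for (d). The lower bounds on $s$ and $i$ come from Lemma \ref{lem:bounds}(c). In case (d), that lemma and \eqref{eq:moment} also give $\int_{t-L}^t(t-\xi)p\,d\xi\ge c$.
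\end{proof}

\begin{theorem}[Cost of Feasibility]\label{thm:repair}
Let $\Imax\ge I_*$. For every $v\in\Uad$ there is a feasible control $v^\sharp$ with
\[
J(v^\sharp)\le J(v)+C\,\omega_g\bigl(\viol(v)\bigr).
\]
\end{theorem}

\begin{proof}
We may assume that $\varepsilon:=\viol(v)>0$. Let $\mu=\one_{[t_d,\infty)}$ if $t_d>t_*$, and $\mu=0$ otherwise. Apply Lemma \ref{lem:step} with $\theta_u=\theta_0$ and $\theta_h=\max\{\theta_0,\theta_1\}$, where
\[
\theta_0(t)=\frac{\varepsilon\,\one_{[0,T_2]}(t)}{\varepsilon+g+\mu(t)+D(t)},\qquad \theta_1(t)=\max_{t\le\xi\le t+L}w(\xi).
\]

\textbf{Step 1: The violation contracts.}
Let $t<t_e$ and $w(t)>0$. Suppose first that $t\le T_2$. By Lemma \ref{lem:sens},
\[
g+w(t)+\bigl(I_*-i^*(t)\bigr)=i(t)-i^*(t)\le CD(t).
\]
Since $t_*$ is the last maximum point of $i^*$ and $i^*\to0$, we have $I_*-i^*\ge c\mu$. Hence $g+w(t)+\mu(t)\le CD(t)$. Also $w(t)\le\ee^{\delta_0T_2}\varepsilon$. As $\theta_0$ is nonincreasing, Lemma \ref{lem:step}(c) gives
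\[
i(t)-Q(t)\ge c\,\theta_0(t)D(t)\ge\frac{c\,\varepsilon D(t)}{\varepsilon+CD(t)}\ge c\min\{\varepsilon,D(t)\}\ge c\,w(t).
\]
If $t>T_2$, then $\theta_1\ge w(t)$ on $[t-L,t]$, and Lemma \ref{lem:step}(d) again gives $i(t)-Q(t)\ge c\,w(t)$. Where $w=0$ we have $Q\le i\le\Imax$. By Lemma \ref{lem:step}(b), there is a constant $\lambda_0\in(0,1)$ such that
\begin{equation}\label{eq:contract}
\viol(\tilde v)\le\lambda_0\viol(v).
\end{equation}

\textbf{Step 2: The cost of the step.}
Since $\ee^{-\delta t}\theta_1(t)\le\ee^{\delta_0L}\varepsilon$, we have $\int_0^\infty\ee^{-\delta t}\theta_1p\,i\,dt\le C\varepsilon$. By \eqref{eq:moment},
\[
D(t)\ge c\Bigl(\int_0^tp\Bigr)^2+c\Bigl(\int_0^tq\Bigr)^3 .
\]
The substitutions $z=\int_0^tp$ and $z=\int_0^tq$ therefore yield
\begin{align*}
\int_0^\infty\theta_0p\,dt&\le\int_0^\infty\frac{\varepsilon\,dz}{\varepsilon+g+cz^2}\le\frac{C\varepsilon}{(\varepsilon+g)^{1/2}},\\
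\int_0^\infty\theta_0q\,dt&\le\int_0^\infty\frac{\varepsilon\,dz}{\varepsilon+g+cz^3}\le\frac{C\varepsilon}{(\varepsilon+g)^{2/3}}.
\end{align*}
The second bound is needed only if $\alpha=2/3$. Indeed, if $c_Vu_{\max}=0$, the last term of Lemma \ref{lem:step}(a) vanishes. If $t_d>t_*$, then $\theta_0\le\varepsilon$ wherever $q\ne0$, so that term is at most $c_Vu_{\max}T_2\varepsilon$. Since $\varepsilon+g\le2$, in every case
\begin{equation}\label{eq:stepcost}
J(\tilde v)\le J(v)+C\omega_g\bigl(\viol(v)\bigr).
\end{equation}

\textbf{Step 3: Iteration.}
The constants in \eqref{eq:contract} and \eqref{eq:stepcost} do not depend on $v$. Repeat the step, leaving the control unchanged once it is feasible. This produces controls $v_n$ with $\viol(v_n)\le\lambda_0^n\varepsilon$. By \eqref{eq:scaling},
\[
J(v_n)\le J(v)+C\omega_g(\varepsilon)\sum_{j\ge0}\lambda_0^{(1-\alpha)j}.
\]
Any weak-$*$ cluster point $v^\sharp$ is feasible, and lower semicontinuity gives the estimate.
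\end{proof}

\subsection{Moreau--Yosida Regularization: Rates of Convergence}

An overshoot of height $\varepsilon$ lasts for a time of order at least $\sqrt\varepsilon$, because $i''$ is bounded. We state the consequence for the general penalty $\Psi_k(v)=\int_0^\infty\ee^{-\delta t}w^k\,dt$, where $k>0$ and $\Psi_2=\Psi$.

\begin{lemma}[Penalty of an Overshoot]\label{lem:bump}
Let $v\in\Uad$. If $w(\hat t)>0$ and $i'(\hat t)\ge0$, then
\[
\int_{\hat t}^\infty\ee^{-\delta t}w^k\,dt\ge c\,2^{-k}\ee^{-\delta\hat t}\,w(\hat t)^{k+1/2}.
\]
Moreover, $\Psi(v)\ge c\viol(v)^{5/2}$, and $\Psi_k(v)\ge c\viol(v)$ for $0<k\le1/2$.
\end{lemma}

\begin{proof}
For $0\le\xi\le(w(\hat t)/M)^{1/2}$ we have $w(\hat t+\xi)\ge w(\hat t)-M\xi^2/2\ge w(\hat t)/2$ and $\ee^{-\delta\xi}\ge c$. This proves the first claim. Next, $w$ vanishes at $0$ and for large $t$. So if $\viol(v)>0$, the supremum defining it is attained at some $\hat t>0$, and there $i'(\hat t)=\delta w(\hat t)\ge0$. The other claims follow from $\ee^{-\delta\hat t}\le1$ and $w\le1$.
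\end{proof}

For $\kappa\ge1$, let $E=E(\kappa,g)$ be the overshoot at which the penalty and the cost of repair balance, and let $R$ be their common value:
\begin{equation}\label{eq:ER}
\kappa E^{3/2}(E+g)^\alpha=1,\qquad R=\kappa E^{5/2}=\omega_g(E).
\end{equation}
The first equation has a unique positive root, and $\frac12\kappa^{-2/3}\le E\le1$. Explicitly,
\begin{equation}\label{eq:explicit}
E\asymp\min\Bigl\{\kappa^{-\frac{2}{3+2\alpha}},\ g^{-\frac{2\alpha}3}\kappa^{-\frac23}\Bigr\},\qquad
R\asymp\min\Bigl\{\kappa^{-\frac{2-2\alpha}{3+2\alpha}},\ g^{-\frac{5\alpha}3}\kappa^{-\frac23}\Bigr\},
\end{equation}
where the second entries are $+\infty$ if $g=0$.

\begin{theorem}[Rates as $\kappa\to\infty$]\label{thm:main}
Let Assumption \ref{ass:data} hold. For every $\Imax\in[I_*,1)$, $\delta\in[0,\delta_0]$ and $\kappa\ge1$:
\begin{enumerate}
\item Each $v\in\Uad$ admits a feasible $v^\sharp$ with $J(v^\sharp)\le J_\kappa(v)+CR$. In particular,
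\[
0\le V-V_\kappa\le CR .
\]
\item The trajectory of every minimizer of $J_\kappa$ satisfies $i(t)\le\Imax+CE$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: The value.}
Write $\viol(v)=\lambda E$. By monotonicity and \eqref{eq:scaling}, $\omega_g(\lambda E)\le\max\{1,\lambda\}R$. By Lemma \ref{lem:bump}, $\kappa\Psi(v)\ge c\lambda^{5/2}R$. The control of Theorem \ref{thm:repair} therefore satisfies
\begin{equation}\label{eq:balance}
V\le J(v^\sharp)\le J_\kappa(v)+\bigl(C\max\{1,\lambda\}-c\lambda^{5/2}\bigr)R .
\end{equation}
The bracket is bounded above for $\lambda\ge0$, which proves (a).

\textbf{Step 2: Early overshoots.}
Let $v$ minimize $J_\kappa$. Then $J_\kappa(v)\le V$, so the bracket in \eqref{eq:balance} is nonnegative. This forces $\lambda\le C$, that is, $\viol(v)\le CE$. Suppose that $\hat w=\max w$ is positive, and let it be attained at $\hat t$. If $\hat t\le T_2$, then $\hat w\le\ee^{\delta_0T_2}\viol(v)\le CE$.

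\textbf{Step 3: Late overshoots.}
If $\hat t>T_2$, apply Lemma \ref{lem:step} with $\theta_u=0$ and $\theta_h=\hat w\one_{[\hat t-L,\infty)}$. Part (a) gives $J(\tilde v)\le J(v)+C\ee^{-\delta\hat t}\hat w$. Part (d) gives $(Q-\Imax)_+\le(1-c)w$ for $\hat t\le t<t_e$, with $c\in(0,1)$. By part (b) and Lemma \ref{lem:bump},
\[
\Psi(v)-\Psi(\tilde v)\ge c\int_{\hat t}^\infty\ee^{-\delta t}w^2\,dt\ge c\,\ee^{-\delta\hat t}\hat w^{5/2}.
\]
Since $J_\kappa(v)\le J_\kappa(\tilde v)$, we obtain $\kappa\hat w^{3/2}\le C$. Hence $\hat w\le C\kappa^{-2/3}\le CE$.
\end{proof}

\subsection{Finite to Infinite Horizon, Uniformly in the Penalty}

A direct bound on the discarded tail of $J_\kappa$ is of order $\kappa\ee^{-\delta T}/\delta$. The next result removes the factor $\kappa$ and remains valid at $\delta=0$.

\begin{theorem}[Joint Rate in $\kappa$ and $T$]\label{thm:horizon}
In the setting of Theorem \ref{thm:main}, let $T\ge2T_2$ and $H=(\delta+1/T)\ee^{-\delta T}$. Then
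\[
0\le V_\kappa-V_{\kappa,T}\le CH,\qquad 0\le V-V_{\kappa,T}\le C(R+H).
\]
Moreover, each $v\in\Uad$ admits a feasible $v^\sharp$ with $J(v^\sharp)\le J_{\kappa,T}(v)+C(R+H)$.
\end{theorem}

\begin{proof}
Put $a=\max\{L,\min\{T/2,1/\delta\}\}$, with $1/0=\infty$. Then $T-a\ge T_1$, $\delta a\le C$ and $1/a\le\delta+2/T$. Given $v$, choose $T'\in[T-a,T]$ with $y(T')\le\Lambda/a\le I_*/2$. Let $\tilde v$ equal $v$ before $T'$ and $(0,h_{\max})$ afterwards.

By Lemma \ref{lem:bounds}(b), $\tilde y'\le-\rho\,\ti$ on $[T',\infty)$. So no penalty is incurred there, and $\int_{T'}^\infty\ti\le\Lambda/(\rho a)$. Hence
\[
J_\kappa(\tilde v)\le J_{\kappa,T}(v)+Ca^{-1}\ee^{-\delta(T-a)}\le J_{\kappa,T}(v)+CH .
\]
Minimizing over $v$ gives the first estimate. Theorem \ref{thm:main}(a), applied to $\tilde v$, gives the other two.
\end{proof}

\section{Sharpness and Sensitivity}\label{sec:sharp}

\subsection{Matching Lower Bounds}

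When capacity is nearly critical, a feasible policy must use almost maximal effort until the peak. We obtain lower bounds by relaxing this effort shortly before the peak.

\begin{assumption}[Peak Past the Herd-Immunity Threshold]\label{ass:sharp}
We have $I_*>i_0$ and $\beta s^*(t_*)<\gamma$, and one of the following holds.
\begin{itemize}
\item[\textup{(A)}] $u_{\max}>0$, $c_V>0$ and $t_d<t_*$. In this case put $m=3$ and $c_*=c_V$.
\item[\textup{(B)}] $h_{\max}>0$, $c_H>0$, and either $u_{\max}=0$ or $t_d>t_*$. In this case put $m=2$ and $c_*=c_H$.
\end{itemize}
\end{assumption}

In both cases $\alpha=1-1/m$.

\begin{lemma}[Shape of the Peak]\label{lem:peak}
If $I_*>i_0$, then $t_*$ is the only maximum point of $i^*$, and $\beta_0s^*(t_*)<\gamma$.
\end{lemma}

\begin{proof}
Let $t'$ be a maximum point. Then $t'>0$ and $(i^*)'(t')=0$. By \eqref{eq:y}, the derivative of $\ee^{(\sigma+\gamma)t}(i^*)'$ has the sign of the strictly decreasing function $\beta_0s^*-\gamma$. If $\beta_0s^*(t')\ge\gamma$, then $(i^*)'<0$ on $[0,t')$, contrary to $I_*>i_0$. So $\beta_0s^*(t')<\gamma$. It follows that $(i^*)'<0$ on $(t',\infty)$, and hence $t'=t_*$.
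\end{proof}

\begin{remark}[Both cases occur]
Let $\sigma e_0>\gamma i_0$, so that $I_*>i_0$. For $h_{\max}=0$, Lemma \ref{lem:peak} gives $\beta s^*(t_*)<\gamma$. The point $t_*$ is the unique maximum point, and $t_*<T_2\le1+\Lambda/y_0+2\Lambda/i_0$, a bound independent of $h_{\max}$. Hence $t_*$ and $s^*(t_*)$ are continuous in $h_{\max}$, and the inequality persists for small $h_{\max}>0$. Choosing $t_d=0$ and $u_{\max},c_V>0$ gives examples of (A). Choosing $u_{\max}=0$ and $c_H>0$ gives examples of (B).
\end{remark}

\begin{proposition}[A Profitable Overshoot]\label{prop:overshoot}
Under Assumption \ref{ass:sharp} there are $c_0,g_0>0$, independent of the cost coefficients, with the following property. If $c_{NH}\le c_0c_*$, $0\le g\le g_0$ and $0<\varepsilon\le g_0$, then some $\tilde v\in\Uad$ satisfies
\[
J(\tilde v)\le V-c\,\omega_g(\varepsilon),\qquad \sup_{t\ge0}\ti(t)\le\Imax+C\varepsilon,\qquad \bigl|\{t:\ti(t)>\Imax\}\bigr|\le C\sqrt\varepsilon .
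\]
\end{proposition}

\begin{proof}
Let $v$ be feasible with $J(v)=V$. Within this proof, $c$ and $C$ do not depend on the cost coefficients, and $g_0$ is decreased finitely many times.

\textbf{Step 1: Effort is almost maximal before the peak.}
Take $\tilde x=x^*$ in \eqref{eq:shadow}. By Proposition \ref{prop:critical} there is $t_1\le t_*$ with $\phi(t_1)=t_*$, and on $[0,t_1]$ we have $\phi(t)\ge t$ and $c\le Q\le i$. Thus $b-B=p$, $W-u\ge q$, $W\le C$ and $Y/Q\le1/\zeta$. Lemma \ref{lem:comp}(b) gives
\[
g\ge i(t_1)-I_*\ge cD(t_1).
\]
By the definition of $\phi$ and Lemma \ref{lem:sens},
\[
c\,(t_*-t_1)\le\int_{t_1}^{t_*}i^*\,dt=\int_0^{t_1}(i-i^*)\,dt\le CD(t_1)\le Cg .
\]
Together with \eqref{eq:moment}, these bounds yield $\int_0^{t_*}p\le Cg^{1/2}$ and $\int_0^{t_*}q\le Cg^{1/3}$. In case (B), $q=0$ on $[0,t_*]$. So in both cases
\begin{equation}\label{eq:deficit}
\int_0^{t_*}(p+q)\,dt\le C_1g^{1/m}
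\end{equation}
for a constant $C_1$.

\textbf{Step 2: The perturbation.}
Let $a_*=u_{\max}$ in case (A) and $a_*=h_{\max}$ in case (B). Put
\[
\ell=\frac{2C_1}{a_*}(g+\varepsilon)^{1/m},\qquad \lambda=\frac{\varepsilon}{g+\varepsilon},\qquad t_0=t_*-\ell,\qquad \chi=\one_{[t_0,t_*]}.
\]
Then $\lambda\ell\asymp\omega_g(\varepsilon)$ and $\lambda\ell^m\asymp\varepsilon$. For small $g_0$ we have $t_0>0$, and $t_0>t_d$ in case (A). By \eqref{eq:deficit},
\begin{equation}\label{eq:mass}
\int_{t_0}^{t_*}u\,dt\ge\frac{a_*\ell}2\ \text{ in case (A)},\qquad \int_{t_0}^{t_*}h\,dt\ge\frac{a_*\ell}2\ \text{ in case (B)}.
\end{equation}
Let $(\chi_u,\chi_h)$ be $(\chi,0)$ in case (A) and $(0,\chi)$ in case (B). Define $\tilde v$ in feedback form by
\begin{equation}\label{eq:feedback}
\tilde u\,\tilde s=(1-\lambda\chi_u)\,u\min\{s,\tilde s\},\qquad \tilde h\,\ti=(1-\lambda\chi_h)\,h\min\{i,\ti\}.
\end{equation}
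The closed-loop system is locally Lipschitz in the state, and $0\le\tilde u\le u$, $0\le\tilde h\le h$. It therefore has a unique global solution with $\tilde s,\ti>0$. The control $\tilde v$ is admissible and equals $v$ before $t_0$.

On $[t_0,T_2]$, Lemma \ref{lem:bounds}(c) gives
\[
|\tilde u-u|\le C(\lambda\chi_u+|\tilde x-x|),\qquad |\tilde h-h|\le C(\lambda\chi_h+|\tilde x-x|).
\]
By \eqref{eq:sens1} and Gronwall's inequality, $|\tilde x-x|\le C\lambda\ell$ there. Inserting these bounds in \eqref{eq:sens2} yields
\begin{equation}\label{eq:rise}
|\ti(t)-i(t)|\le C\lambda\ell\,(t-t_0)_+^{m-1}\qquad(0\le t\le T_2).
\end{equation}

\textbf{Step 3: The overshoot.}
By \eqref{eq:sens1}, \eqref{eq:deficit} and Step 2, $|\tilde x-x^*|\le C\ell$ on $[0,t_*]$. Velocities are bounded, so $|\tilde x(t)-x^*(t_*)|\le C(\ell+|t-t_*|)$. By \eqref{eq:y},
\[
\ti''\le\sigma(\beta\tilde s-\gamma)\ti-(\sigma+\gamma)(\sigma\tilde e-\gamma\ti).
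\]
At the state $x^*(t_*)$, the right-hand side equals $\sigma(\beta s^*(t_*)-\gamma)I_*<0$. We can thus fix $\eta,\rho_1>0$, with $[t_*-\eta,t_*+\eta]\subset(0,T_2)$, such that for small $g_0$
\begin{equation}\label{eq:concave}
\ti''\le-c\ \text{ on }[t_*-\eta,t_*+\eta],\qquad \beta\tilde s\le\gamma-\rho_1\ \text{ on }[t_*-\eta,\infty).
\end{equation}
Also $|\ti'(t_*)|\le C\ell$. For small $g_0$, therefore, $\ti'$ vanishes at a point $\hat t$ with $|\hat t-t_*|\le C\ell\le\eta/2$. By \eqref{eq:rise}, $\ti(\hat t)\le\Imax+C\lambda\ell^m$. Hence
\[
\ti(t)\le\Imax+C\varepsilon-c\,(t-\hat t)^2\qquad(|t-t_*|\le\eta).
\]
For small $g_0$ there is no overshoot outside this interval. On $[0,t_*-\eta]$ we have $\ti\le i^*+C\ell<I_*$ by Lemma \ref{lem:peak}. On the right, $\ti(t_*+\eta)<\Imax$, and $\ti$ decreases after $\hat t$ by \eqref{eq:y} and \eqref{eq:concave}. This proves the last two assertions.

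\textbf{Step 4: The additional infections.}
For $t>t_*$ the incidences of the two epidemics are $F=sf(i)$ and $\tilde F=\tilde sf(\ti)$, where $f(z)=\beta z-h\min\{i,z\}$. The function $f$ is $\beta$-Lipschitz, so \eqref{eq:concave} gives
\[
|\tilde F-F|\le(\gamma-\rho_1)|\ti-i|+\beta i\,|\tilde s-s| .
\]
From $(\tilde s-s)'=-(\tilde F-F)+u(s-\tilde s)_+$ we get $|\tilde s-s|'\le|\tilde F-F|$. The other two equations give
\[
\bigl(|\tilde e-e|+|\ti-i|\bigr)'\le|\tilde F-F|-\gamma|\ti-i| .
\]
Thus $Z=|\tilde e-e|+|\ti-i|+\frac{\rho_1}{2\gamma}|\tilde s-s|$ satisfies
\[
Z'\le-\frac{\rho_1}2|\ti-i|+C\,iZ .
\]
Since $\int_0^\infty i\le\Lambda$, Gronwall's inequality gives $Z\le CZ(t_*)$, and then $\int_{t_*}^\infty|\ti-i|\le CZ(t_*)$. With Step 2, we conclude that $\int_0^\infty|\ti-i|\,dt\le C\lambda\ell$.

\textbf{Step 5: The saving.}
By \eqref{eq:feedback}, spending on either instrument does not increase at any time. By \eqref{eq:mass} and Lemma \ref{lem:bounds}(c), discounted spending on $[t_0,t_*]$ falls by at least $c\,c_*\lambda\ell$. Hence
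\[
J(\tilde v)\le V-(c\,c_*-C\,c_{NH})\lambda\ell .
\]
Take $c_0=c/(2C)$ with the constants of this line, and recall that $\lambda\ell\asymp\omega_g(\varepsilon)$.
\end{proof}

\begin{theorem}[Optimality of the Rates]\label{thm:sharp}
Let Assumption \ref{ass:sharp} hold, with $c_{NH}\le c_0c_*$ and $0\le g\le g_0$. Then, for all $\kappa\ge1$, all $\delta\in[0,\delta_0]$ and every minimizer of $J_\kappa$,
\[
V-V_\kappa\asymp R,\qquad \sup_{t\ge0}\bigl(i(t)-\Imax\bigr)_+\asymp E .
\]
\end{theorem}

\begin{proof}
The upper bounds are Theorem \ref{thm:main}. Apply Proposition \ref{prop:overshoot} with $\varepsilon=\tau E$, where $0<\tau\le\min\{1,g_0\}$. Then $\Psi(\tilde v)\le C\varepsilon^{5/2}$. By \eqref{eq:scaling} and \eqref{eq:ER},
\[
V-V_\kappa\ge c\,\omega_g(\tau E)-C\kappa(\tau E)^{5/2}\ge(c\tau-C\tau^{5/2})R .
\]
A small fixed $\tau$ gives $V-V_\kappa\ge cR$.

If $v$ minimizes $J_\kappa$, Theorem \ref{thm:repair} gives $V\le V_\kappa+C\omega_g(\viol(v))$. Hence $\omega_g(\viol(v))\ge c\,\omega_g(E)$. By \eqref{eq:scaling}, $\sup w\ge\viol(v)\ge cE$.
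\end{proof}

\subsection{The Marginal Value of Capacity and the Choice of Penalty}

We now write $V(\Imax)$ to display the dependence of the value on the cap.

\begin{corollary}[Value of Additional Capacity]\label{cor:value}
For $I_*\le\Imax<\Imax+\varepsilon<1$,
\[
0\le V(\Imax)-V(\Imax+\varepsilon)\le C\varepsilon(\varepsilon+g)^{-\alpha}.
\]
Under the hypotheses of Theorem \ref{thm:sharp}, and for $\varepsilon\le g_0$, this difference is at least $c\,\varepsilon(\varepsilon+g)^{-\alpha}$.
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem \ref{thm:repair} to an optimal control for the cap $\Imax+\varepsilon$. For the lower bound, apply Proposition \ref{prop:overshoot} with $\varepsilon/C$ in place of $\varepsilon$, where $C\ge1$ is its constant, and use \eqref{eq:scaling}.
\end{proof}

In the setting of Theorem \ref{thm:sharp}, the first $\varepsilon$ units of capacity above $I_*$ thus save an amount of order $\varepsilon^{1/3}$ in case (A) and $\varepsilon^{1/2}$ in case (B).

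\begin{corollary}[A Safety Margin]
Let $g>0$. There is a constant $C_2$ such that, if $\kappa\ge1$ and $\eta:=C_2g^{-2\alpha/3}\kappa^{-2/3}\le g/2$, then every minimizer $v$ of the penalized problem with cap $\Imax-\eta$ satisfies $i\le\Imax$ at all times, and
\[
J(v)\le V(\Imax)+Cg^{-5\alpha/3}\kappa^{-2/3}.
\]
\end{corollary}

\begin{proof}
The lowered cap exceeds $I_*$ by at least $g/2$. By Theorem \ref{thm:main}(b) and \eqref{eq:explicit}, it is overshot by at most $\eta$ if $C_2$ is large enough. By Corollary \ref{cor:value}, $J(v)\le V(\Imax-\eta)\le V(\Imax)+C\eta g^{-\alpha}$.
\end{proof}

Exact penalization of pointwise state constraints is studied in general in \cite{Dolgopolik}. For the present model the threshold power is $1/2$, so even the linear penalty can fail to be exact.

\begin{corollary}[Exact Penalties]
\leavevmode
\begin{enumerate}
\item If $g>0$, $0<k\le1/2$ and $\kappa>Cg^{-\alpha}$, the minimizers of $J+\kappa\Psi_k$ over $\Uad$ are exactly the optimal controls of the constrained problem.
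\item Under the hypotheses of Theorem \ref{thm:sharp}, suppose that $k>1/2$, or that $g=0$ and $k>0$. Then $\inf_{\Uad}(J+\kappa\Psi_k)<V$ for every $\kappa>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Theorem \ref{thm:repair} and Lemma \ref{lem:bump},
\[
J(v)+\kappa\Psi_k(v)\ge V+(c\kappa-Cg^{-\alpha})\viol(v).
\]
When the bracket is positive, every infeasible control has penalized cost greater than $V$.

(b) The control of Proposition \ref{prop:overshoot} has $\Psi_k(\tilde v)=O(\varepsilon^{k+1/2})$. In both cases this is $o(\omega_g(\varepsilon))$ as $\varepsilon\to0$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

Feasibility alone, the hypothesis under which \cite{MR} proves $\Gamma$-convergence, guarantees an algebraic rate for the penalized SEIR problem. The worst-case order of the value error is $\kappa^{-2/3}$ above the critical capacity. At the critical capacity it is $\kappa^{-2/13}$, or $\kappa^{-1/4}$ if vaccination is free, absent, or starts after the peak. The slower rate arises because a dose given just before the peak has its full cost but almost no effect on the height of the peak.

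Several questions remain open. Our lower bounds require Assumption \ref{ass:sharp}, a small cost $c_{NH}$ and a cap near $I_*$. They do not determine the exact order when the optimal trajectory has a boundary-maintenance arc, or when $t_d=t_*$. We do not claim that the horizon term is optimal, and the constants depend on the initial state. Finally, the estimates concern values and overshoots. A rate for the controls themselves would require a growth condition at the constrained optimum.

\end{document}
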